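\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\Tr{\mathbf{Tr}\,}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cB{\mathcal{B}}
\def\cX{\mathcal{X}}

\title{Simultaneous Constant-Factor Optimality in Gaussian and Minimax Linear Quadratic Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a single decision in a static linear quadratic team is within constant factors of both the Gaussian optimum and the worst case optimum. The two criteria use the same nonnegative quadratic cost and the same normalization of the state. Order the players by the information they hold, and call the order a semichain if each player is incomparable with at most one other. We show that factors independent of the dimension exist exactly for semichains. For a semichain, one linear decision is optimal up to an absolute constant for every orthogonally invariant norm of the closed loop. After division by an absolute constant, its cost under a Gaussian state is also dominated in the increasing convex order by that of every other decision, linear or not. For every other order, there are teams with $n$ states in which each decision loses a factor of order $\sqrt n$ in one of the two criteria, and this rate is sharp. Three players suffice.
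\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Gaussian and Minimax Teams}{Gaussian and Minimax Teams}

\section{Introduction}
A team consists of players who share one cost but measure different parts of the state of nature \cite{marschak}. Linear quadratic teams have two standard theories. When the state is Gaussian, Radner \cite{radner} proved that a linear decision is optimal. When the state is chosen by an adversary, the same conclusion was reached in \cite{db} for two players and in \cite{gbr} for any number. The exponential criterion connects the two \cite{fsj}. Partially nested control problems over a finite horizon reduce to such static teams \cite{hochu}.

Gattami \cite{g12,g15} studied teams with several quadratic objectives, which are either all Gaussian or all deterministic. A designer who is unsure of the model needs one objective of each kind. With linear decisions, this mixed problem is a semidefinite program, obtained by joining the matrix inequalities of \cite{g12}. That leaves two questions. How much must be given up to serve both objectives, and do linear decisions still suffice?

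In centralized control this is the mixed $\mathcal H_2/\mathcal H_\infty$ problem \cite{bh,kr,pai}, and the conflict between the objectives is known to be mild. Kaftal, Larson and Weiss \cite{klw} showed that one triangular operator can be a nearly best approximation in both the Hilbert--Schmidt norm and the operator norm; see also \cite{ff}. Pisier \cite{pisier} extended this to the trace norm. Triangularity means that the information of the players is totally ordered. Other structural constraints can make the conflict severe, as the following example shows.

\begin{ex}
Let $x\in\R^n$, and choose one gain $k$ to make
$$z=\big(n^{1/4}(1-k)x_1,\;kx_2,\;\dots,\;kx_n\big)$$
small. For $k=0$ and $x\sim\mathcal N(0,I)$, we have $\E|z|^2=\sqrt n$. For $k=1$, we have $|z|^2\le|x|^2$ for all $x$. But $k\ge1/2$ gives $\E|z|^2\ge(n-1)/4$, and $k\le1/2$ gives $\sup|z|^2/|x|^2\ge\sqrt n/4$. Every gain loses a factor of order $\sqrt n$ in one criterion.
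\end{ex}

The example is not a team problem, since players are not obliged to use equal gains or linear decisions. In this paper we determine which information structures can produce such a conflict. Throughout, both criteria concern the same cost $|z|^2$, the Gaussian state has covariance $I$, and the adversary is charged $|x|^2$. We call a decision $(\alpha,\beta)$-optimal if its Gaussian cost is at most $\alpha$ times the best possible and its worst case cost is at most $\beta$ times the best possible. We call the information order a \emph{semichain} if each player is incomparable with at most one other.

\begin{itemize}
\item For a semichain, one linear decision is optimal up to an absolute constant for all orthogonally invariant norms of the closed loop (Theorem \ref{universal}). There are also linear $(1+\varepsilon,c/\varepsilon)$-optimal decisions for $0<\varepsilon\le1$, with $c$ absolute (Theorem \ref{tradeoff}).
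\item Up to an absolute scaling of the cost, the decision of Theorem \ref{universal} is as good as any nonlinear decision for every convex nondecreasing disutility of the cost under a Gaussian state (Theorem \ref{risk}).
\item For any other order on $N$ players, and $n>16\alpha\beta+N+6$, there is a team with $n$ states and no $(\alpha,\beta)$-optimal decision (Theorem \ref{conflict}). For $n\le\alpha\beta$, such a decision always exists. These orders also admit teams in which a nonlinear decision nearly attains both optima, while every linear decision misses one of them by an arbitrarily large factor (Corollary \ref{nonlinear}).
\end{itemize}

Two stations that share their measurements with a delay of one step form a semichain, for any horizon. Three stations with a delay of one step, or two stations with a delay of two steps, in general do not.

\section{Notation}
All matrices are real. We use the following symbols.\\

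\begin{tabular}{ll}
$|x|$ & The Euclidean norm.\\
$\|Y\|_p$ & The $\ell_p$ norm of the singular values of $Y$.\\
$\|Y\|_{(k)}$ & The sum of the $k$ largest singular values, padded with zeros.\\
$\cB\otimes\cR$ & The matrices with column space in $\cB$ and row space in $\cR$.\\
$\mathcal U\ominus\mathcal V$ & The orthogonal complement of $\mathcal V$ in $\mathcal U$.\\
$Y\circ Y'$ & The entrywise product.\\
$\mathcal N(0,X)$ & The centered Gaussian law with covariance $X$.\\
$g$ & A random vector with law $\mathcal N(0,I)$.\\
$c_0,c_1,\dots$ & Absolute constants.
\end{tabular}\\

A matrix norm is \emph{orthogonally invariant} if it depends only on the singular values. By Ky Fan's dominance theorem \cite[Ch.~IV]{bhatia}, an inequality $\|Y\|\le c\|Y'\|$ that holds for all the norms $\|\cdot\|_{(k)}$ holds for all orthogonally invariant norms.

\section{Gaussian and Minimax Team Theory}
A team with $N$ players and state $x\in\R^n$ is given by
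\begin{equation}\label{team}
z=Ax+\sum_{i=1}^NB_iu_i,\qquad u_i=\mu_i(C_ix).
\end{equation}
The cost is $|z|^2$, which covers every nonnegative quadratic form in $(x,u)$. Measurement noise is included in $x$. A \emph{decision} $\mu$ is a tuple of Borel functions such that $u$ is square integrable under every centered Gaussian law of $x$. The two criteria are
$$
J_G(\mu)=\E|z(g)|^2,\qquad
J_W(\mu)=\inf\{\gamma:\ |z(x)|^2\le\gamma|x|^2\ \text{for all }x\}.
$$
For $\alpha,\beta\ge1$, a decision is $(\alpha,\beta)$-optimal if $J_G(\mu)\le\alpha\inf J_G$ and $J_W(\mu)\le\beta\inf J_W$, with both infima taken over all decisions.

Let $\cR_i$ be the row space of $C_i$, and let $\cB_i$ be the column space of $B_i$. Linear decisions give exactly the closed loops $z=Tx$ with
$$T\in A+\cS,\qquad \cS=\sum_{i=1}^N\cB_i\otimes\cR_i .$$
For these, $J_G=\|T\|_2^2$ and $J_W=\|T\|_\infty^2$. Put
$$d_p=\min_{T\in A+\cS}\|T\|_p .$$
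For a nonempty compact convex set $\cX$ of covariance matrices, let $J_\cX(\mu)$ be the supremum of $\E|z|^2$ over the laws $\mathcal N(0,X)$ with $X\in\cX$. We need the results of \cite{radner,gbr} in the following form.

\begin{prp}\label{classical}
For every team and every such $\cX$,
$$\inf_\mu J_\cX(\mu)=\inf_{T\in A+\cS}\ \max_{X\in\cX}\Tr TXT^T .$$
Moreover, $\inf J_G=d_2^2$ and $\inf J_W=d_\infty^2$.
\end{prp}
\begin{proof}
Fix $X$. Then $x$ is the sum of a linear function of $C_ix$ and a centered vector independent of $C_ix$. Hence the orthogonal projection in $L^2$ onto the linear functions of $x$ takes $\mu_i(C_ix)$ to a linear function of $C_ix$. Projecting $z$ gives $\E|z|^2\ge\inf_T\Tr TXT^T$. Maximize over $X$, and interchange the two operations by the minimax theorem. This gives the formula, since the reverse inequality is immediate.

For the last assertion, take $\cX=\{I\}$ and $\cX=\{X\succeq0:\Tr X=1\}$. In the second case $J_W\ge J_\cX$, with equality for linear decisions.
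\end{proof}

\begin{prp}\label{trivial}
If $\alpha\beta\ge n$, then every team has a linear $(\alpha,\beta)$-optimal decision.
\end{prp}
\begin{proof}
If $d_2^2\le\beta d_\infty^2$, use the minimizer of $\|T\|_2$. Otherwise use a minimizer of $\|T\|_\infty$, which satisfies $\|T\|_2^2\le nd_\infty^2\le\alpha d_2^2$.
\end{proof}

Players with the same row space can be merged. After doing so, we define the \emph{information order} by $i\preceq j$ if $\cR_i\subseteq\cR_j$.

\section{Team Decision Problems with Semichain Information}
Suppose that the order is a semichain. If $i$ and $j$ are incomparable, then any third player is comparable with both. It lies above both or below both, since otherwise $i$ and $j$ would be comparable. The players therefore fall into stages $t=1,\dots,L$ of one or two players each. Counting a lone player twice, we denote the spaces of stage $t$ by $\cR_t,\cR_t',\cB_t,\cB_t'$. They satisfy
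\begin{equation}\label{stages}
\cR_t+\cR_t'\subseteq\cR_{t+1}\cap\cR_{t+1}' .
\end{equation}

Call a subspace of matrices \emph{$c$-balanced} if each of its cosets contains a matrix $Y$ such that
$$\|Y\|_{(k)}\le c\|Y'\|_{(k)}\quad\text{for all $k$ and all $Y'$ in the coset.}$$
We call such a $Y$ a \emph{balanced element}. A \emph{staircase} is a set of matrix positions whose rows, viewed as sets of column indices, are totally ordered by inclusion. The matrices supported on a given staircase form a $c_1$-balanced subspace. This follows from Pisier's theorem; see Proposition \ref{stair} in the Appendix.

We say that a linear map $\Phi$ on matrices has \emph{bound} $M$ if $\|\Phi Y\|_{(k)}\le M\|Y\|_{(k)}$ for all $Y$ and $k$. Taking a submatrix, padding with zeros, and multiplying by a contraction have bound one. So does the pinching $Y\mapsto\sum_\ell P_\ell YQ_\ell$, where $(P_\ell)$ and $(Q_\ell)$ are families of mutually orthogonal projections. Indeed, it is the average of $(\sum\epsilon_\ell P_\ell)Y(\sum\epsilon_\ell Q_\ell)$ over all signs $\epsilon_\ell$.

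We first treat one stage. The two players are not ordered, but the angles between their subspaces are, and this produces a triangular structure. The coordinates below are those of the two subspace theorem \cite{halmos}. Splitting a pair $(Va,bV)$ into triangular parts is a device from the theory of weighted noncommutative $L_p$ spaces \cite{jp,rx}.

\begin{lem}\label{two}
Every subspace of the form $\cS=\cB\otimes\cR+\cB'\otimes\cR'$ is $576c_1$-balanced.
\end{lem}
\begin{proof}
We may adjoin new coordinates on either side, and add any of the new coordinate axes to the given subspaces. The enlarged $\cS$ contains the old one, and deleting the new rows and columns maps it onto the old one. A balanced element for the enlarged problem therefore restricts to one for the old problem.

We can thus assume that $\dim\cR=\dim\cR'$. The singular value decomposition gives orthonormal bases $(r_k)$ and $(r_k')$ with $r_k^Tr_l'=0$ for $k\ne l$ and $r_k^Tr_k'\ge0$. The vectors $r_k+r_k'$ and $r_k-r_k'$ are mutually orthogonal. Use their directions as coordinate axes, adjoining a new axis whenever $r_k=r_k'$. Then $\cR$ and $\cR'$ are the row spaces of $[\,I\ \ \pm a\ \ 0\,]$, where $a$ is diagonal with entries $a_k\in[0,1]$. In the same way, $\cB$ and $\cB'$ become the column spaces of $[\,I\ \ \pm b\ \ 0\,]^T$, with $b$ diagonal and $b_l\in[0,1]$. Writing $U$ and $V$ for the sum and the difference of the two gains, we obtain
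\begin{equation}\label{normal}
\cS=\left\{\begin{bmatrix}U&Va&0\\ bV&bUa&0\\0&0&0\end{bmatrix}:\ U,V\text{ arbitrary}\right\}.
\end{equation}

Define the level $\ell(s)=\lfloor\log_2(1/s)\rfloor$, with $\ell(0)=\infty$, and the disjoint staircases
$$
\Omega=\{(l,k):a_k>0,\ \ell(a_k)\le\ell(b_l)\},\qquad
\Omega'=\{(l,k):\ell(a_k)>\ell(b_l)\}.
$$
At the remaining positions, $a_k=b_l=0$. Let $F$ have entries $b_l/a_k$ on $\Omega$, let $F'$ have entries $a_k/b_l$ on $\Omega'$, and let both vanish elsewhere. For a matrix $Y$ partitioned as in (\ref{normal}), set
$$
\Gamma Y=\begin{bmatrix}0&F'\circ Y_{21}&0\\F\circ Y_{12}&bY_{11}a&0\\0&0&0\end{bmatrix}.
$$
Since $F\circ F'=0$, we have $\Gamma^2=0$, so $I+\Gamma$ has inverse $I-\Gamma$. Let $\cS_0$ consist of the matrices in which $Y_{11}$ is arbitrary, $Y_{12}$ is supported on $\Omega$, $Y_{21}$ is supported on $\Omega'$, and the other blocks vanish. Splitting $V$ according to $\Omega$ and $\Omega'$ shows that
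$$\cS=(I+\Gamma)\cS_0 .$$

Next we bound $\Gamma$. Let $P_\ell$ select the rows with $\ell(b_l)=\ell$, and let $Q_\ell$ select the columns with $\ell(a_k)=\ell$. Write each nonzero $a_k$ as $2^{-\ell(a_k)}\hat a_k$ with $\hat a_k\in(1/2,1]$, and put $\hat a_k=1$ if $a_k=0$. Define $\hat b$ likewise. Then
$$
F\circ Y=\sum_{j\ge0}2^{-j}\,\hat b\Big(\sum_{\ell<\infty}P_{\ell+j}YQ_\ell\Big)\hat a^{-1}.
$$
Each inner sum is a pinching, so this map has bound $4$. The corresponding sum for $F'$ starts at $j=1$ and gives the bound $2$. Thus $\Gamma$ has bound $7$, and $I\pm\Gamma$ have bound $8$.

Each of the nine blocks of $\cS_0$ is a staircase space, possibly full or zero. Choosing a balanced element in each block shows that $\cS_0$ is $9c_1$-balanced. Finally, given $A$, apply $I+\Gamma$ to a balanced element of $(I-\Gamma)A+\cS_0$. The result is a balanced element of $A+\cS$, with constant $8\cdot9c_1\cdot8$.
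\end{proof}

\begin{thm}\label{universal}
There is an absolute constant $c_2$ with the following property. Every team whose information order is a semichain has a linear decision $\mu^\star$, with closed loop $T^\star$, such that
$$\|T^\star\|\le c_2\min_{T\in A+\cS}\|T\|$$
for every orthogonally invariant norm. In particular, $\mu^\star$ is $(c_2^2,c_2^2)$-optimal. Moreover,
$$J_\cX(\mu^\star)\le c_2^2\inf_\mu J_\cX(\mu)$$
for every compact convex set $\cX$ of covariances that is invariant under orthogonal conjugation. The infimum includes nonlinear decisions.
\end{thm}
\begin{proof}
Put $\cR^{t}=\cR_t+\cR_t'$, with $\cR^0=\{0\}$, and put $\cB^{t}=\sum_{s\ge t}(\cB_s+\cB_s')$. For $1\le t\le L$, let
$$X_t=\cR^t\ominus\cR^{t-1},\qquad Z_t=\cB^t\ominus\cB^{t+1}.$$
Complete these to orthogonal decompositions by $X_{L+1}=(\cR^L)^\perp$ and $Z_0=(\cB^1)^\perp$. By (\ref{stages}), $\cS$ contains the staircase space
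$$\mathcal L=\bigoplus_{s>t}Z_s\otimes X_t .$$
The players of stage $t$ affect only block rows $\ge t$ and block columns $\le t$. Consequently
\begin{equation}\label{split}
\cS=\mathcal L\oplus\cS_1\oplus\dots\oplus\cS_L ,
\end{equation}
where $\cS_t\subseteq Z_t\otimes X_t$ is the compression of $\cB_t\otimes\cR_t+\cB_t'\otimes\cR_t'$ to the block $(t,t)$. Each $\cS_t$ has the form in Lemma \ref{two}.

Let $\Delta$ be the pinching onto the blocks $(t,t)$. Choose balanced elements
$$D_t\in A_{tt}+\cS_t,\qquad Y\in A-\Delta A+\mathcal L ,$$
and set $T^\star=Y+\bigoplus_tD_t$. Then $T^\star\in A+\cS$.

Let $T$ be any element of $A+\cS$. By (\ref{split}), $T-\Delta T$ lies in the coset of $Y$, so $\|Y\|_{(k)}\le2c_1\|T\|_{(k)}$. Also, $T_{tt}$ lies in the coset of $D_t$, so
$$
\Big\|\bigoplus_tD_t\Big\|_{(k)}=\max_{\sum k_t=k}\sum_t\|D_t\|_{(k_t)}
\le576c_1\|\Delta T\|_{(k)}\le576c_1\|T\|_{(k)} .
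$$
Hence $\cS$ is $c_2$-balanced with $c_2=578c_1$, and Ky Fan's theorem gives the first assertion. If $\cX\ne\{0\}$ is invariant, then $T\mapsto\max_{X\in\cX}\|TX^{1/2}\|_2$ is an orthogonally invariant norm. The other assertions now follow from Proposition \ref{classical}.
\end{proof}

{\bf Remark:} A decision with these properties can be found by convex optimization. Assuming $A\notin\cS$, first compute $\varphi_k=\min\|T\|_{(k)}$ for $k\le n$. Then minimize $\max_k\|T\|_{(k)}/\varphi_k$ over $A+\cS$.\\

The loss in the Gaussian criterion can be made as small as we wish.

\begin{thm}\label{tradeoff}
There is an absolute constant $c_3$ such that every team whose information order is a semichain has a linear $(1+\varepsilon,c_3/\varepsilon)$-optimal decision for every $0<\varepsilon\le1$.
\end{thm}
\begin{proof}
We first show that the projection $\Pi$ onto $\cS$, orthogonal for the trace inner product, is bounded in $\|\cdot\|_4$ by an absolute constant. Truncation to a staircase has this property, by Proposition \ref{known}(ii). In view of (\ref{split}), it remains to treat one stage. The enlargement in Lemma \ref{two} is harmless. Indeed, setting the new rows and columns to zero is an orthogonal projection that preserves the enlarged $\cS$, so it commutes with the projection onto that space.

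The space (\ref{normal}) is an orthogonal sum over the positions $(l,k)$. Each position contributes the direction $(1,a_kb_l)$ in the blocks $(1,1),(2,2)$, and the direction $(a_k,b_l)$ in the blocks $(1,2),(2,1)$. So $\Pi$ acts on these blocks by entrywise multiplications with
$$f(s)=\frac1{1+s^2},\qquad\frac s{1+s^2},\qquad\frac{s^2}{1+s^2},$$
where $s=a_kb_l$ or $s=b_l/a_k\in[0,\infty]$. In the second case we read $0/0$ as $0$, and afterwards set the submatrix with $a_k=b_l=0$ to zero, an operation with bound $2$. For each of the three functions,
$$f(s)=f(0)+\int_0^\infty f'(\tau)\mathbf 1_{\{s>\tau\}}\,d\tau,\qquad\int_0^\infty|f'|\le1 .$$
The sets $\{a_kb_l>\tau\}$ and $\{b_l>\tau a_k\}$ are staircases. This proves the bound on $\Pi$.

We may assume that $A\notin\cS$. The minimizer of $\|T\|_2$ is $T_G=T^\star-\Pi T^\star$, and it is orthogonal to $\cS$. Since $\|T^\star\|_4^2\le\|T^\star\|_2\|T^\star\|_\infty$, Theorem \ref{universal} gives
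$$\|T_G\|_4^2\le c_4d_2d_\infty .$$
For $\lambda>0$, write $T_G=U+V$, where $U$ collects the singular values larger than $\lambda$. Then $\|V\|_\infty\le\lambda$ and $\|U\|_2\le c_4d_2d_\infty/\lambda$.

Let $T_W$ minimize $\|T\|_\infty$. The coset $U+\cS$ contains both $U$ and $T_W-V$. Since $\cS$ is $c_2$-balanced, it also contains a matrix $U'$ with
$$\|U'\|_2\le c_2\|U\|_2,\qquad\|U'\|_\infty\le c_2(d_\infty+\lambda).$$
Put $T=U'+V$. Then $T-T_G=U'-U\in\cS$, so
$$
\|T\|_2^2\le d_2^2\Big(1+\frac{(1+c_2)^2c_4^2d_\infty^2}{\lambda^2}\Big),\qquad
\|T\|_\infty\le\lambda+c_2(d_\infty+\lambda).
$$
Choosing $\lambda=(1+c_2)c_4d_\infty/\sqrt\varepsilon$ proves the theorem.
\end{proof}

\section{Relation with Risk Averse Team Decisions}
We now let the state be $g$ and compare entire cost distributions. For a decision with output $z$ and for $0<\delta\le1$, let $\lambda_\delta(z)$ be the average of the quantile function of $|z(g)|^2$ over $[1-\delta,1]$. This is the conditional value at risk of the cost.

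Nonlinear decisions are handled by smoothing. If $\E|f(g)|^2<\infty$, put
\begin{equation}\label{smooth}
\bar f(m)=\E f(m+g)=\E\big[f(g)e^{m^Tg-|m|^2/2}\big].
\end{equation}
The function $\bar f$ is smooth. At a fixed $m$, its value and each of its derivatives are bounded linear functionals of $f\in L^2(\mathcal N(0,I))$. The function $\bar u_i$ is constant along $\ker C_i$, so the rows of its Jacobian lie in $\cR_i$. Thus, for every decision,
\begin{equation}\label{jac}
D\bar z(m)\in A+\cS\qquad\text{for all }m .
\end{equation}
The integration by parts in the next proof is the one behind the van Trees inequality \cite{vt}.

\begin{lem}\label{cvar}
For every team, every decision, and every $0<\delta\le1$:
\begin{itemize}
\item[(i)] $|\bar z(m)|^2\le4\lambda_\delta(z)$ whenever $|m|^2\le\ln(1/\delta)$;
\item[(ii)] $d_\infty^2\ln(1/\delta)\le4\pi^2\lambda_\delta(z)$;
\item[(iii)] if $z=Tx$, then $\lambda_\delta(z)\le2\|T\|_2^2+4\|T\|_\infty^2\ln(1/\delta)$.
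\end{itemize}
\end{lem}
\begin{proof}
(i) Write $\lambda=\lambda_\delta(z)$, and let $q\in[0,\lambda]$ be a $(1-\delta)$-quantile of $|z|^2$. Then
$$\E(|z|-\sqrt\lambda)_+^2\le\E(|z|^2-q)_+=\delta(\lambda-q)\le\delta\lambda .$$
The exponential in (\ref{smooth}) has mean one and second moment $e^{|m|^2}$. By the Cauchy--Schwarz inequality,
$$|\bar z(m)|\le\sqrt\lambda+\sqrt{\delta\lambda}\,e^{|m|^2/2}\le2\sqrt\lambda .$$

(ii) Assume that $d_\infty>0$ and $\rho=\sqrt{\ln(1/\delta)}>0$. By duality, there is a matrix $G$ orthogonal to $\cS$ with $\|G\|_1=1$ and $\Tr G^TA=d_\infty$. Let $G=\sum_js_jv_jw_j^T$ be its singular value decomposition, with $s_j>0$ and $\sum s_j=1$.

Take independent variables $\theta_j$ with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, and put $m=\rho\sum_j\sqrt{s_j}\,\theta_jw_j$. Then $|m|\le\rho$. By (\ref{jac}),
$$d_\infty=\Tr G^TD\bar z(m)=\frac1\rho\sum_j\sqrt{s_j}\,\frac{\partial}{\partial\theta_j}\,v_j^T\bar z(m).$$
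Take expectations and integrate by parts. The density vanishes at the endpoints and $\E\tan^2(\pi\theta_j/2)=1$, so (i) gives
$$
d_\infty=\frac\pi\rho\,\E\Big[\bar z(m)^T\sum_j\sqrt{s_j}\tan(\pi\theta_j/2)\,v_j\Big]\le\frac{2\pi\sqrt\lambda}\rho .
$$

(iii) Assume that $T\ne0$, and put $\tau=1/(4\|T\|_\infty^2)$. Then
$$\ln\E e^{\tau|Tg|^2}=-\tfrac12\ln\det(I-2\tau T^TT)\le2\tau\|T\|_2^2 .$$
Jensen's inequality gives $e^{\tau\lambda}\le\delta^{-1}\E e^{\tau|Tg|^2}$, and (iii) follows.
\end{proof}

\begin{thm}\label{risk}
Suppose that a team has a linear $(\kappa,\kappa)$-optimal decision, with output $z^\star$. Then, for the output $z$ of any decision and any convex nondecreasing $\psi:[0,\infty)\to\R$,
\begin{equation}\label{icx}
\E\,\psi\Big(\frac{|z^\star(g)|^2}{160\kappa}\Big)\le\E\,\psi\big(|z(g)|^2\big).
\end{equation}
For a semichain, this applies to the decision of Theorem \ref{universal} with $\kappa=c_2^2$.
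\end{thm}
\begin{proof}
We have $\lambda_\delta(z)\ge\E|z(g)|^2\ge d_2^2$. Hence Lemma \ref{cvar} gives, for every $\delta$,
$$
\lambda_\delta(z^\star)\le\kappa\big(2d_2^2+4d_\infty^2\ln(1/\delta)\big)\le(2+16\pi^2)\kappa\,\lambda_\delta(z)\le160\kappa\,\lambda_\delta(z).
$$
Ordering of all upper quantile averages is equivalent to the increasing convex order \cite[Sec.~4.A]{ss}, which is (\ref{icx}).
\end{proof}

\section{Team Decision Problems with Other Information Orders}
We now show that three players can reproduce the conflict of Example 1. The construction uses subspaces that are jointly invariant only under multiples of the identity. They are modeled on the representations of the critical ordered set $(1,2,5)$ in Kleiner's list \cite{kleiner}.

Let $r\ge2$, and let $H$ be the shift on $\R^r$, with $He_j=e_{j+1}$ for $j<r$ and $He_r=0$. For $v=(v_1,\dots,v_6)\in(\R^r)^6$, define
\begin{align*}
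M_1v&=(v_3-v_1,\ \ v_5-v_1-v_2,\ \ v_6-v_2-v_4-Hv_5),\\
M_2v&=(v_1,v_2),\qquad M_3v=(v_1,v_2,v_3,v_4).
\end{align*}
Note that $M_1v$ and $M_3v$ together determine $v$. Divide the coordinates into seven consecutive \emph{groups}: the vectors $v_1,\dots,v_5$, the first entry of $v_6$, and the other entries of $v_6$.

\begin{lem}\label{rigid}
Suppose that $T$ is block upper triangular with respect to the seven groups and leaves each $\ker M_i$ invariant. Then $T$ is a multiple of $I$.
\end{lem}
\begin{proof}
Partition $T$ into $r\times r$ blocks. Triangularity and the invariance of $\ker M_2$ and $\ker M_3$ leave only $T_{12}$, $T_{34}$ and $T_{56}$ off the diagonal. On $\ker M_1$, any one of the triples $(v_1,v_2,v_4)$, $(v_1,v_2,v_6)$ and $(v_2,v_4,v_5)$ can be chosen freely. We use them in turn in the three equations $M_1Tv=0$.

The first equation is $T_{33}v_1+T_{34}v_4=T_{11}v_1+T_{12}v_2$. It gives $T_{33}=T_{11}$ and $T_{12}=T_{34}=0$. The second is $T_{55}(v_1+v_2)+T_{56}v_6=T_{11}v_1+T_{22}v_2$. It gives $T_{56}=0$ and $T_{55}=T_{11}=T_{22}$. The third is
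$$T_{66}(v_2+v_4+Hv_5)=T_{22}v_2+T_{44}v_4+HT_{55}v_5 .$$
Thus all diagonal blocks equal one matrix $Q$, and $QH=HQ$. Triangularity in the last two groups gives $Qe_1=ke_1$ for some $k$. Hence $Qe_j=H^{j-1}Qe_1=ke_j$ for all $j$.
\end{proof}

\begin{thm}\label{conflict}
Fix a partial order on $N$ players that is not a semichain. Let $\alpha,\beta\ge1$ and
$$n>16\alpha\beta+N+6 .$$
Then there is a team with this information order and with $n$ states that has no $(\alpha,\beta)$-optimal decision, linear or nonlinear. Its cost is strictly convex in $u$.
\end{thm}
\begin{proof}
\emph{The team.} Some player is incomparable with two others. Call it $1$, and call the other two $2$ and $3$, labeled so that $3\not\preceq2$. Put $r=\lfloor(n-N)/6\rfloor$. Then $r\ge2$ and
\begin{equation}\label{size}
6r-1>16\alpha\beta .
\end{equation}
Write $x=(x',\eta)$ with $x'\in\R^{6r}$, so that $\eta$ has at least $N$ entries. For $0<\sigma<1$, let $W$ be the diagonal matrix that multiplies group $j$ by $\sigma^{j-1}$, and put $v=Wx'$.

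Assign the signal $\eta_p$ to each player $p$. In addition, assign $M_1v$ to player $1$, $(v_1,v_2)$ to player $2$, and $(v_3,v_4)$ to player $3$. Player $p$ measures the signals assigned to all players $p'\preceq p$. Because of the signals $\eta_p$, the information order is exactly the given one.

Players $1$, $2$ and $3$ each choose a vector in $\R^{6r}$, and we denote the sum of these vectors by $\xi$. Player $1$ also chooses $w_1\in\R^{3r}$, and player $2$ also chooses $w_2\in\R^{2r}$. Players $2$ and $3$ each choose a further vector in $\R^{4r}$, and we denote the sum by $w_3$. Every other player chooses a scalar. Let $u$ list all individual choices. For every decision, $w_i$ is a function of $(M_iv,\eta)$. Define
$$\zeta_i=\sigma^{-7}(M_iW\xi-w_i),\qquad i=1,2,3,$$
and, with subscripts on $x$ and $\xi$ denoting scalar entries,
$$
z=\big(2\sqrt\beta\,(x_1-\xi_1),\ \xi_2,\dots,\xi_{6r},\ \zeta_1,\zeta_2,\zeta_3,\ \sigma^7u\big).
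$$

The zero decision shows that $d_2^2\le4\beta$. There is also a linear decision with $\xi=x'=W^{-1}v$ and $w_i=M_iv$, because the three assigned signals determine $v$. For this decision $|u|=O(\sigma^{-6})|x|$, so $d_\infty^2\le1+O(\sigma^2)$.

\emph{Passing to a limit.} Suppose that $(\alpha,\beta)$-optimal decisions exist along a sequence $\sigma\to0$. They satisfy
\begin{equation}\label{hyp}
\E|z(g)|^2\le4\alpha\beta,\qquad|\bar z(m)|\le(1+o(1))\sqrt\beta\,(|m|+\sqrt n).
\end{equation}
By the first inequality, $\xi$ and the $\zeta_i$ are bounded in $L^2(\mathcal N(0,I))$. Pass to a subsequence along which $\xi$ converges weakly. By (\ref{smooth}), $\bar\xi$ converges pointwise, with all its derivatives, to a smooth function $h$.

Fix $m$. Let $T$ be the Jacobian of $\bar\xi$ at $m$ with respect to $x'$, and put $\hat T=WTW^{-1}$. Both $T$ and the corresponding Jacobians $D\bar\zeta_i(m)$ remain bounded. With respect to the seven groups,
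$$\hat T_{jl}=\sigma^{j-l}T_{jl}.$$
So the blocks of $\hat T$ below the diagonal are $O(\sigma)$, and its diagonal blocks are those of $T$. For $v\in\ker M_i$, the function $\bar w_i$ is constant in the direction $(W^{-1}v,0)$. Differentiating $\bar\zeta_i$ in this direction gives
$$M_i\hat Tv=\sigma^7D\bar\zeta_i(m)W^{-1}v=O(\sigma)|v| .$$

Consider the linear map that takes a matrix $Y$ to its blocks below the diagonal and to the restrictions of $M_iY$ to $\ker M_i$. It does not depend on $\sigma$, and its kernel is $\R I$ by Lemma \ref{rigid}. Its value at $\hat T$ is $O(\sigma)$, so $\hat T$ is within $O(\sigma)$ of $\R I$. In the limit, the seven diagonal blocks of the Jacobian of $h$ are equal to $k(m)I$, for one scalar $k(m)$.

\emph{The common gain.} The first two coordinates lie in the same group. Therefore $\partial_1h_2=0$ and $\partial_2h_2=k$ everywhere, which implies $\partial_1k=0$. Since also $\partial_1h_1=k$, we obtain
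$$h_1(te_1)=h_1(0)+k(0)t\qquad\text{for all }t\in\R .$$
The second inequality in (\ref{hyp}) gives $2|t-h_1(te_1)|\le|t|+\sqrt n$. Letting $t\to\infty$ shows that $k(0)\ge1/2$.

On the other hand, $\partial_j\bar\xi_j(0)=\E\,\xi_j(g)g_j$, and the square of this number is at most $\E\,\xi_j(g)^2$. Summing over $j=2,\dots,6r$ and passing to the limit gives
$$(6r-1)k(0)^2\le4\alpha\beta .$$
This contradicts (\ref{size}). Hence the team has the required property for all sufficiently small $\sigma$.
\end{proof}

Take $\alpha=\beta$. For a fixed order that is not a semichain, Theorem \ref{conflict} and Proposition \ref{trivial} show that the best factor that can be guaranteed in both criteria lies between $(1/4-o(1))\sqrt n$ and $\sqrt n$.\\

{\bf Remark:} The conclusion of Theorem \ref{risk} also cannot hold with a dimension-free constant for these orders, even if $z^\star$ may be nonlinear. Suppose that (\ref{icx}) holds in the team above, for all $z$ and $\psi$, with $\alpha$ in place of $160\kappa$. Compare $z^\star$ with the two linear decisions in the proof. Parts (i) and (iii) of Lemma \ref{cvar} then give (\ref{hyp}) with $\beta=16\alpha$, and the contradiction used only (\ref{hyp}).\\

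For semichains, Theorem \ref{universal} shows that nonlinear decisions gain at most constant factors in the two criteria. For the other orders, they can gain arbitrarily much.

\begin{cor}\label{nonlinear}
Fix a partial order that is not a semichain, and let $M\ge1$ and $\varepsilon>0$. There is a team with this information order that has a $(1+\varepsilon,1+\varepsilon)$-optimal decision but no linear $(M,M)$-optimal decision.
\end{cor}
\begin{proof}
Take the team of Theorem \ref{conflict} with $\alpha=\beta=M$. It has $A\notin\cS$, so $d_2,d_\infty>0$. Append a vector $\omega\in\R^\ell$ to the state. Let every player measure $\omega$, and leave the formula for $z$ unchanged. Deleting the new columns of a closed loop matrix gives a closed loop of the old team. So $d_2$ and $d_\infty$ are unchanged, and there is still no linear $(M,M)$-optimal decision.

Let $K_i^G$ and $K_i^W$ be optimal gains of the old team for the two criteria, and put $\Delta_i=(K_i^G-K_i^W)C_i$. For $\tau>0$, use
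$$u_i=K_i^WC_ix+\Delta_ix\;\mathbf 1\{|B_i\Delta_ix|\le\tau|\omega|\}.$$
Then $|z|\le d_\infty|x|+N\tau|\omega|$, so $J_W\le d_\infty^2+N^2\tau^2$. Fix $\tau$ so that this is at most $(1+\varepsilon)d_\infty^2$. As $\ell\to\infty$, the indicators tend to one in Gaussian probability. Since $|z|$ is bounded by a fixed multiple of $|x|$, dominated convergence gives $J_G\to d_2^2$.
\end{proof}

\section{Conclusions}
We have determined the information orders for which the Gaussian and the worst case objectives of a static linear quadratic team can always be met together, up to factors independent of the dimension. They are the semichains. There, one linear decision serves all orthogonally invariant criteria and all convex attitudes to risk, up to absolute constants. For every other order, the conflict can be of order $\sqrt n$, and linear decisions can be arbitrarily worse than nonlinear ones.

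Our constants are large, and we have not tried to optimize them. The teams in Theorem \ref{conflict} are ill conditioned. The best constant for two players, and the size of the conflict for three players in terms of condition numbers, remain to be found.

\section*{Appendix}
\subsection*{Triangular matrices}

\begin{prp}\label{known}
There is an absolute constant $c_0$ such that the following hold for the space $\cS$ of matrices supported on any given staircase.
\begin{itemize}
\item[(i)] If $Y_1-Y_\infty\in\cS$, then some $Y\in Y_1+\cS$ satisfies $\|Y\|_1\le c_0\|Y_1\|_1$ and $\|Y\|_\infty\le c_0\|Y_\infty\|_\infty$.
\item[(ii)] Setting the entries outside the staircase to zero increases $\|\cdot\|_4$ by a factor of at most $c_0$.
\end{itemize}
\end{prp}
\begin{proof}
For upper triangular matrices, (i) is Pisier's theorem \cite{pisier}, and (ii) is the boundedness of triangular truncation \cite[Ch.~III]{gk}. Taking real parts gives the real case.

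For a general staircase, the rows and columns can be arranged in one list so that a position is allowed exactly when its row precedes its column. The staircase is then a rectangular submatrix of the upper triangular pattern indexed by this list. Pad with zeros, apply the triangular result, and take the submatrix.
\end{proof}

The passage from two norms to all norms is a standard argument of real interpolation \cite{bk}. We include it for completeness.

\begin{prp}\label{stair}
The space $\cS$ of matrices supported on a staircase is $c_1$-balanced, with $c_1=12c_0$.
\end{prp}
\begin{proof}
Let $A\notin\cS$, and for $t>0$ put
$$\varphi(t)=\min\{\|U\|_1+t\|V\|_\infty:\ U+V\in A+\cS\}.$$
For a positive integer $k$, $\varphi(k)$ is the minimum of $\|\cdot\|_{(k)}$ on the coset \cite[Prop.~IV.2.3]{bhatia}. The function $\varphi$ is positive, continuous, bounded and nondecreasing, and $\varphi(t)/t$ is nonincreasing.

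Start with $t_0=1$. Given $t_j$, write $p_j=\varphi(t_j)$ and $q_j=p_j/t_j$. Let $t_{j+1}$ be the least $t>t_j$ for which
$$\varphi(t)\ge2p_j\quad\text{and}\quad\varphi(t)/t\le q_j/2 .$$
By continuity, $p_{j+1}=2p_j$ or $q_j=2q_{j+1}$. Since $\varphi$ is bounded, the sequence stops at some $t_J$, and then $\sup\varphi\le2p_J$. Put $t_{J+1}=\infty$ and $p_{J+1}=2p_J$.

For $j\le J$, let $(U_j,V_j)$ attain $\varphi(t_j)$, so that $\|U_j\|_1\le p_j$ and $\|V_j\|_\infty\le q_j$. We can take $U_0=0$. Let $U_{J+1}$ minimize $\|\cdot\|_1$ on the coset, and let $V_{J+1}=0$. Then $\|U_{J+1}\|_1\le p_{J+1}$.

The matrices $U_{j+1}-U_j$ and $V_j-V_{j+1}$ lie in one coset of $\cS$. By Proposition \ref{known}(i), that coset contains a matrix $Y_j$ with
$$\|Y_j\|_1\le2c_0p_{j+1},\qquad\|Y_j\|_\infty\le2c_0q_j .$$
The sum $Y=\sum_{j=0}^JY_j$ belongs to $A+\cS$, and
$$\|Y\|_{(k)}\le2c_0\sum_{j=0}^J\min(p_{j+1},kq_j).$$
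Let $t_i\le k<t_{i+1}$. The terms with $j<i$ add up to at most $2p_i\le2\varphi(k)$. The terms with $j>i$, if there are any, add up to at most $2kq_{i+1}\le2\varphi(k)$. The term $j=i$ is at most $2\varphi(k)$, because $p_{i+1}=2p_i$ or $q_i=2q_{i+1}$. Hence $\|Y\|_{(k)}\le12c_0\varphi(k)$ for all $k$.
\end{proof}

\end{document}
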